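# The Exact Minimax Regret of Adversarial Semi-Bandits at Every Activation Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the adversarial bandit problem in which a learner activates $m$ out of $N$ arms in each of $T$ rounds and observes only the rewards of the active arms. The order of the minimax pseudo-regret is known. We determine its leading constant for every activation ratio $\alpha=m/N$. For rewards in $[0,1]$ chosen by an adaptive adversary, the minimax pseudo-regret is
$$
(1+o(1))\,y(\alpha)\sqrt{mNT},\qquad\text{where}\qquad \int_0^{y(\alpha)}\frac{dw}{\sqrt{w^2-1-2\ln w}}=\frac12\ln\frac1\alpha .
$$
The formula holds as $N\to\infty$, uniformly in $1\le m\le N-1$, whenever $T\gg\alpha^{-1}\ln(e/(1-\alpha))$. It is attained by following the regularized leader with a regularizer that solves $xFF''=-1$. The same function gives the exact constant under heterogeneous resource budgets, where it is the value of a separable concave program, and for assignments and spanning trees.

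## 1 Introduction

This paper concerns the adversarial multi-armed bandit [1] with several active arms per round, also called the combinatorial semi-bandit. A learner repeatedly chooses a feasible set of arms while an adversary assigns a reward to every arm. The learner collects and observes the rewards of the chosen arms, and is compared with the best fixed feasible set. In the basic *$m$-set* problem, any $m$ of the $N$ arms may be chosen. Other feasible families model resource allocation, ranking and network design.

The order of the minimax regret is well understood. Audibert and Bubeck [2] found it for $m=1$, and [3, 4] treated multiple plays and slates up to logarithmic factors. Audibert, Bubeck and Lugosi [5] formulated the minimax pseudo-regret against adaptive adversaries for actions of size $m$. They proved the upper bound $2\sqrt{2mNT}$ for rewards in $[0,1]$, whose order is optimal for $m$-sets with $m\le N/2$ [6]. For $m>N/2$, Zimmert, Luo and Wei [7] showed that the order is $(N-m)\sqrt{T\ln(N/(N-m))}$, the same as with full information [8]. Recent work studies efficient best-of-both-worlds policies [9], and rates up to constant factors when only the total reward is observed [10].

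Much less is known about the leading constant, although with full information the exact constant $\sqrt{(T/2)\ln N}$ for $N$ experts is classical [11]. First, the sharpest published semi-bandit bound that we know of, $\sqrt{2NT}$ [12, 13], concerns only $m=1$ and comes with no matching lower bound. Second, the existing regularizers are designed for arms whose activation probability is close to zero or close to one. When a fixed fraction of the arms is active, the constant depends on the regularizer over the whole interval. Third, the usual lower bounds use fixed reward distributions and general information inequalities, which lose constant factors.

We resolve these issues with the following contributions.

- **An asymptotically optimal policy.** We introduce an explicit concave function $F$, the *semi-bandit profile*. On every action set, the resulting policy has regret at most $\sqrt T\max_x\sum_iF(x_i)$ plus lower-order terms, for rewards in $[-1,1]$. The maximum is over feasible activation probabilities (Theorem 1).
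- **A matching adversary.** We construct an adversary that charges each observation for the information it carries, and so acts on each arm separately (Theorem 2). This determines the minimax regret of $m$-sets for every activation ratio, and also the worst case over action sets studied in [5] (Theorem 3). It also gives exact constants for several other action sets (Theorem 4).

We use several established ideas. Replacing a hard activation constraint by a constraint in expectation, with the budget proportional to the number of arms, is Whittle's approach to restless bandits [14]. Potentials that solve differential equations are a standard tool for expert advice; see [15]. Steering an opponent's posterior martingale comes from repeated games with incomplete information [16]. In that theory, Mertens and Zamir [17] obtained the equation $FF''=-1$, the full-information counterpart of ours.

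**Notation.** We write $\mathbf 1$ for the all-ones vector and $\operatorname{dist}(\theta,P)$ for the $\ell_1$ distance from $\theta$ to a set $P$. The letter $C$ denotes an absolute constant that may change between occurrences. For $x\in(0,1)$, let
$$
\Lambda(x)=\frac1x\ln\frac e{1-x},\qquad \omega(x)=x(1-x)\Lambda(x)=(1-x)\ln\frac e{1-x}.
$$
Then $\Lambda\ge1$, and $\omega$ extends to a continuous concave function from $[0,1]$ to $[0,1]$.

## 2 System Model

There are $N$ arms, a known horizon $T$, and a nonempty action set $\mathcal A\subseteq\{0,1\}^N$ with convex hull $P$. The $m$-set problem has action set $\mathcal A_{N,m}=\{a\in\{0,1\}^N:\sum_ia_i=m\}$.

In round $t$, the learner draws $A_t\in\mathcal A$ from a distribution determined by its past actions and observations. The adversary chooses $r_t\in[-1,1]^N$ as a possibly random function of all earlier actions and rewards. Given the past, $A_t$ and $r_t$ are independent. The learner earns $\langle A_t,r_t\rangle$ and observes $r_{t,i}$ for each $i$ with $A_{t,i}=1$.

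As in [5, 7], regret means pseudo-regret:
$$
\operatorname{Reg}_T=\max_{u\in\mathcal A}\ \mathbb E\sum_{t=1}^T\langle u-A_t,r_t\rangle,
\qquad
R^\star(\mathcal A,T)=\inf_{\text{policies}}\ \sup_{\text{adversaries}}\operatorname{Reg}_T .
$$
By linearity, the maximum may equally be taken over $u\in P$. If all actions have the same size, changing the reward range to $[0,1]$ divides $R^\star$ by two.

An arm is *free* if it belongs to some actions but not to all. Only free arms contribute to the regret.

## 3 An Asymptotically Optimal Policy

We first define the value of a single arm, and then use it to build a policy for the coupled problem.

### 3.1 The Relaxed Problem

Let $Q(w)=\sqrt{w^2-1-2\ln w}$ for $w\in(0,1)$. For $x\in(0,1]$, define $y(x)\in[0,1)$ and the profile $F$ by
$$
\int_0^{y(x)}\frac{dw}{Q(w)}=\frac12\ln\frac1x,\qquad F(x)=2y(x)\sqrt x,\qquad F(0)=0. \tag{1}
$$
Lemma 1 in Appendix A shows that $F$ is well defined and satisfies
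$$
xF(x)F''(x)=-1\quad\text{on }(0,1),\qquad F(0)=F(1)=0. \tag{2}
$$
It also gives an absolute constant $C_0\ge1$ such that
$$
\gamma(x):=\frac{F(x)}{x(1-x)}\quad\text{satisfies}\quad \Lambda(x)/C_0\le\gamma(x)^2\le C_0\Lambda(x). \tag{3}
$$

The intuition for (2) is as follows. Assign the potential $cF(x)$ to an arm with activation probability $x$ when $c^2$ rounds remain. One round releases about $F(x)/(2c)$ of this potential. Estimating the arm's reward with second moment $1/x$ costs about $1/(2cx|F''(x)|)$. Equation (2) makes the two amounts equal at every $x$.

The relaxed problem couples the arms only through their activation probabilities:
$$
H^\star=\max_{x\in P}H(x),\qquad H(x)=\sum_{i=1}^NF(x_i).
$$
By concavity, $H^\star\le NF(m/N)$ whenever $\mathcal A\subseteq\mathcal A_{N,m}$, with equality for $m$-sets.

### 3.2 The Profile Policy

**Algorithm 1 (Profile Policy).** The input is an offset $\tau\ge1$. Set $Y_0=0$ and $c_t=\sqrt{T-t+\tau}$ for $0\le t\le T$. In round $t$:

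1. Compute $x_t=\arg\max_{x\in P}\{\langle x,Y_{t-1}\rangle+c_tH(x)\}$.
2. Play a random action $A_t\in\mathcal A$ with mean $x_t$.
3. For each free arm, let $b_{t,i}=1$ if $x_{t,i}\le1/2$ and $\gamma(x_{t,i})>c_t/2$, and let $b_{t,i}=0$ otherwise. Set
$$
\hat r_{t,i}=b_{t,i}+\frac{A_{t,i}(r_{t,i}-b_{t,i})}{x_{t,i}} .
$$
For the other arms, set $\hat r_{t,i}=0$.
4. Set $Y_t=Y_{t-1}+\hat r_t$.

**Remark 1.** For $m$-sets, step 1 gives $x_{t,i}=(-F')^{-1}((Y_{t-1,i}-\lambda_t)/c_t)$. The single price $\lambda_t$ is found by bisection so that these probabilities sum to $m$. The switch of baseline in step 3 follows Zimmert and Lattimore [13]. The closest earlier regularizer is the hybrid of [7], which adds a Tsallis term and a Shannon term with a tuned weight. The profile agrees with the Tsallis term near zero, has a different shape near one, and needs no such weight. Our learning rate $1/c_t$ increases with time.

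### 3.3 Regret Bound

**Theorem 1.** *The following bounds hold for the Profile Policy against every adversary.*

*(i) For every action set, the choice $\tau=1$ gives*
$$
\operatorname{Reg}_T\le H^\star\sqrt T+CN\ln(eT).
$$
*(ii) If $\mathcal A\subseteq\mathcal A_{N,m}$ and $\alpha=m/N\in(0,1)$, the choice $\tau=36C_0\Lambda(\alpha)$ gives*
$$
\operatorname{Reg}_T\le NF(\alpha)\sqrt T\left(1+C\sqrt{\frac{\Lambda(\alpha)}T}\,\ln\Big(e+\frac T{\Lambda(\alpha)}\Big)\right).
$$

## 4 A Matching Adversary

For the lower bound we relax the constraint on the comparator. Its coordinates are drawn independently, and it is moved into $P$ at the end of the argument.

### 4.1 The Compensating Adversary

Fix $0<\ell<L<1$, a vector $x\in(\ell,L)^N$ and $\varepsilon\in(0,1/4]$. Let $\theta_1,\dots,\theta_N$ be independent, with $\theta_i\in\{\ell,L\}$ and $\mathbb E\theta_i=x_i$. Define
$$
G(z)=F(z)-\frac{(L-z)F(\ell)+(z-\ell)F(L)}{L-\ell},\qquad d_t=\sqrt{(1-\varepsilon)(T-t+\varepsilon T)}.
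$$
Thus $0\le G\le F$ on $[\ell,L]$, and $G(x_i)=F(x_i)-\mathbb EF(\theta_i)$.

The adversary draws $\theta$ before play begins. For each arm it tracks the posterior mean $z_{t,i}$ of $\theta_i$ given the learner's observations, starting from $z_{0,i}=x_i$. In round $t$, writing $z=z_{t-1,i}$, it sets
$$
v=\frac{G(z)}{d_t},\qquad a=-\frac{(1+\varepsilon)G(z)}{2d_tz},\qquad
\mu(L)=a+\frac v{z-\ell},\qquad \mu(\ell)=a-\frac v{L-z}. \tag{4}
$$
It then draws $r_{t,i}\in\{-1,1\}$ with mean $\mu(\theta_i)$, independently across arms.

The quantity $v$ controls how much an observation reveals about $\theta_i$. The negative mean $a$ charges the learner for that information. This charge makes the analysis valid whichever arms the learner activates.

### 4.2 Regret Lower Bound

**Theorem 2.** *Let $\Gamma\ge1$ be an upper bound for $\gamma$ on $[\ell,L]$. For every action set and every $T\ge200\Gamma^2/\varepsilon^3$,*
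$$
\frac{R^\star(\mathcal A,T)}{\sqrt T}\ \ge\ (1-2\sqrt\varepsilon)\sum_{i=1}^N\big(F(x_i)-\mathbb EF(\theta_i)\big)\ -\ 9\Gamma\,\mathbb E\operatorname{dist}(\theta,P).
$$

### 4.3 Asymptotic Optimality

With many arms, $\theta$ nearly satisfies the activation constraint and the two bounds meet. This gives our main result.

**Theorem 3.** *Consider any sequence of triples $(N,m,T)$ with $1\le m\le N-1$, $N\to\infty$ and $T/\Lambda(m/N)\to\infty$. Then*
$$
R^\star(\mathcal A_{N,m},T)=(1+o(1))\,NF(m/N)\sqrt T=(2+o(1))\,y(m/N)\sqrt{mNT}.
$$
*The same formula holds for $\max_{\mathcal A\subseteq\mathcal A_{N,m}}R^\star(\mathcal A,T)$.*

**Remark 2.** For rewards in $[0,1]$, the constant in front of $\sqrt{mNT}$ is $y(\alpha)$, compared with the upper bound $2\sqrt2\approx2.83$ of [5]. Quadrature in (1) gives the following approximate values.

| $\alpha$ | $\to0$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 |
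|---|---|---|---|---|---|---|
| $y(\alpha)$ | 1 | 0.84 | 0.69 | 0.47 | 0.26 | 0.12 |

As $\alpha\to1$, the regret becomes $(N-m)\sqrt{(T/2)\ln(N/(N-m))}$. At $m=N-1$, this coincides with the constant for expert advice [11].

**Remark 3.** The scale of the horizon condition cannot be lowered. Every policy has regret at most $2T\min(m,N-m)$. By (3), this is $o(NF(\alpha)\sqrt T)$ when $T/\Lambda(\alpha)\to0$.

## 5 Case Studies

Theorems 1 and 2 hold for arbitrary action sets. We give four further families on which they match.

**Theorem 4.** *Fix $\beta\in(0,1)$.*

**(a) No constraint.** *For every fixed $N\ge1$,*
$$
\lim_{T\to\infty}R^\star(\{0,1\}^N,T)/\sqrt T=N\max_{[0,1]}F .
$$

**(b) Heterogeneous budgets.** *Let $\mathcal A=\{a\in\{0,1\}^N:Wa\le K\}$, where $W\in[0,1]^{J\times N}$, every $K_j\ge\beta N$, and $\ln J=o(N)$. As $N,T\to\infty$,*
$$
R^\star(\mathcal A,T)=(1+o(1))\sqrt T\,\max\Big\{\sum_iF(x_i):x\in[0,1]^N,\ Wx\le K\Big\}.
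$$

**(c) Assignments.** *Let the arms be the edges of the complete bipartite graph with $n$ vertices on each side. Let the actions be its $b$-regular spanning subgraphs, where $1\le b\le(1-\beta)n$. If $n\to\infty$ and $Tb/n\to\infty$, then*
$$
R^\star(\mathcal A,T)=(1+o(1))\,n^2F(b/n)\sqrt T .
$$

**(d) Spanning trees.** *Let the actions be the spanning trees of the complete graph on $n$ vertices. If $n\to\infty$ and $T/n\to\infty$, then*
$$
R^\star(\mathcal A,T)=(1+o(1))\sqrt{2n^3T}.
$$

**Remark 4.** Numerically, $\max F\approx0.71$. Part (b) shows that the hard budgets affect the leading constant only through their versions in expectation. For perfect matchings, part (c) gives $(2+o(1))\sqrt{n^3T}$.

## 6 Conclusion

We determined the leading constant of the minimax pseudo-regret of $m$-set semi-bandits for every activation ratio. One scalar function supplies the regularizer, the adversary and the constant, and it does so for several other action sets as well. The upper bounds also hold against oblivious adversaries. The lower bound uses the learner's past actions, so we do not determine the constant for oblivious adversaries.

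## A Proof of Theorem 1

We establish the properties of the profile, bound the estimation cost of one arm, and then sum over arms and rounds.

### A.1 Properties of the Profile

**Lemma 1.** *The function $F$ is continuous on $[0,1]$, is smooth and positive on $(0,1)$, and satisfies (2) and (3). Its derivative is a decreasing bijection from $(0,1)$ onto $\mathbb R$. Moreover, $F(x)\le2\sqrt x$, and*
$$
F(x)\sim2\sqrt x\quad(x\to0),\qquad F(1-q)\sim q\sqrt{2\ln(1/q)}\quad(q\to0). \tag{5}
$$

*Proof.* We have $QQ'=w-1/w<0$, so $Q$ decreases from $+\infty$ to $0$. Since $Q^2$ has a double zero at $1$, the integral of $1/Q$ diverges there. Hence (1) defines a decreasing function $y$, smooth on $(0,1)$, with $y(0+)=1$ and $y(1)=0$. This gives continuity, positivity, the bound $F\le2\sqrt x$ and the first half of (5).

Differentiating (1) gives $y'=-Q(y)/(2x)$. Therefore
$$
F'=\frac{y-Q(y)}{\sqrt x},\qquad
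F''=\frac{Q(y)Q'(y)-y}{2x^{3/2}}=-\frac1{2yx^{3/2}}=-\frac1{xF}.
$$
The first formula shows that $F'(0+)=+\infty$ and $F'(1-)=-\infty$.

By l'Hôpital's rule, $\int_0^y dw/Q(w)\sim y/\sqrt{2\ln(1/y)}$ as $y\to0$. At $x=1-q$, this integral is asymptotic to $q/2$. Thus $\ln(1/y)\sim\ln(1/q)$ and $2y\sim q\sqrt{2\ln(1/q)}$, which completes (5).

Finally, $\gamma^2/\Lambda$ is continuous and positive on $(0,1)$. By (5), it tends to $4$ at zero and to $2$ at one. This proves (3). ∎

From (3) and $\Lambda\ge1$ we obtain
$$
F\gamma\le C_0\omega,\qquad F\le\sqrt{C_0}\,\omega,\qquad \omega\le\sqrt{C_0}\,F\sqrt\Lambda . \tag{6}
$$
Concavity and $F(0)=F(1)=0$ give
$$
-\frac{F(x)}{1-x}\le F'(x)\le\frac{F(x)}x,\qquad\text{and hence}\qquad |F'|\le\gamma. \tag{7}
$$

### A.2 The Estimation Cost of One Arm

For $s,h\in\mathbb R$, define
$$
\varphi(s)=\max_{x\in[0,1]}\{sx+F(x)\},\qquad B(s,h)=\varphi(s+h)-\varphi(s)-h\varphi'(s).
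$$
By Lemma 1, the maximizer $x(s)=\varphi'(s)$ solves $F'(x)=-s$, and $\varphi''(s)=x(s)F(x(s))$.

**Lemma 2.** *Let $c\ge1$, $x\in(0,1)$, $s=-F'(x)$ and $r\in[-1,1]$. Let $A$ be Bernoulli with mean $x$, and form $\hat r$ from $(c,x,r,A)$ as in Algorithm 1. Then $\mathbb E\hat r=r$ and*
$$
\mathbb E\big[cB(s,\hat r/c)\big]\le\frac{F(x)}{2c}+\frac{C\omega(x)}{c^2}+Ce^{-c^2/(36C_0)} .
$$

*Proof.* Unbiasedness is immediate. Regard $\kappa=F(x)/(1-x)=x\gamma(x)$ as a function of $s$. Using $dx/ds=xF$ and (7),
$$
\frac{d\ln\kappa}{ds}=xF'+x\kappa\in[0,\kappa],\qquad
\frac{d\ln\varphi''}{ds}=F+xF'\in[(1-2x)\kappa,\ 2F]. \tag{8}
$$
In particular, $1/\kappa$ is $1$-Lipschitz in $s$, and $|d\ln\varphi''/ds|\le2\kappa$.

Let $h=\hat r/c$, and let $I$ be the segment between $s$ and $s+h$. Taylor's theorem gives
$$
cB(s,h)\le\frac{\hat r^2}{2c}\max_I\varphi''. \tag{9}
$$

*Case 1: $\gamma(x)\le c/2$.* Here $\hat r=Ar/x$, so $\kappa(s)|h|\le\gamma(x)/c\le1/2$. The Lipschitz property gives $\kappa\le2\kappa(s)$ on $I$. Consequently,
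$$
\max_I\varphi''\le xF(x)e^{4\gamma(x)/c}\le xF(x)\big(1+13\gamma(x)/c\big).
$$
Since $\mathbb E\hat r^2\le1/x$, the expectation of (9) is at most $F(x)/(2c)+7F(x)\gamma(x)/c^2$. Now apply (6).

*Case 2: $\gamma(x)>c/2$ and $x\le1/2$.* Here $\hat r=1-A(1-r)/x\le1$, so $h\le1$. Also $\mathbb E\hat r^2\le5/x$. By (8), $\varphi''$ is nondecreasing on $(-\infty,s]$, and its logarithmic derivative is at most $2F\le4$ everywhere. Hence $\max_I\varphi''\le e^4xF(x)$. The expectation of (9) is at most
$$
\frac{5e^4F(x)}{2c}\le\frac{5e^4F(x)\gamma(x)}{c^2},
$$
and (6) applies again.

*Case 3: $\gamma(x)>c/2$ and $x>1/2$.* Here $|\hat r|\le2$ and $\kappa(s)>c/4$. Thus $1/\kappa\le4/c+2/c=6/c$ on $I$. By (3), every $s'$ satisfies $\kappa(s')^2\le C_0\ln(e/(1-x(s')))$. It follows that
$$
0\le1-x(s')\le e^{1-c^2/(36C_0)}\qquad\text{for all }s'\in I .
$$
Therefore
$$
cB(s,h)=c\int_0^h\big(x(s+h')-x(s)\big)\,dh'\le2e^{1-c^2/(36C_0)}. \qquad ∎
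$$

### A.3 Total Regret

Sums over $i$ in this subsection run over the free arms. Define
$$
\Psi_c(Y)=\max_{x\in P}\{\langle x,Y\rangle+cH(x)\}.
$$
Every free coordinate of $x_t$ lies in $(0,1)$. Otherwise, since $F$ has infinite inward slope at both endpoints, a small move toward the barycenter of $\mathcal A$ would increase the objective.

Let $s_i=-F'(x_{t,i})$. First-order optimality gives
$$
\langle x-x_t,Y_{t-1}\rangle\le c_t\sum_is_i(x_i-x_{t,i})\qquad\text{for all }x\in P .
$$
Insert this bound into the definition of $\Psi_{c_t}(Y_t)$, and then maximize each coordinate separately over $[0,1]$. Since $\varphi(s_i)=s_ix_{t,i}+F(x_{t,i})$, we obtain
$$
\begin{aligned}
\Psi_{c_t}(Y_t)&\le\Psi_{c_t}(Y_{t-1})+c_t\sum_i\big[\varphi(s_i+\hat r_{t,i}/c_t)-\varphi(s_i)\big]\\
&=\Psi_{c_t}(Y_{t-1})+\langle x_t,\hat r_t\rangle+\sum_ic_tB(s_i,\hat r_{t,i}/c_t).
\end{aligned} \tag{10}
$$
Evaluating the objective of $\Psi_{c_{t-1}}(Y_{t-1})$ at $x_t$ gives
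$$
\Psi_{c_t}(Y_{t-1})\le\Psi_{c_{t-1}}(Y_{t-1})-(c_{t-1}-c_t)H(x_t),\qquad
c_{t-1}-c_t\ge\frac1{2c_t}-\frac1{8c_t^3}. \tag{11}
$$

Apply Lemma 2 to each arm, conditionally on the past and on $r_t$. The terms $H(x_t)/(2c_t)$ from (10) and (11) cancel. The term $H(x_t)/(8c_t^3)$ is bounded using (6). With $\Omega=\max_{x\in P}\sum_i\omega(x_i)$, we get
$$
\mathbb E\Psi_{c_t}(Y_t)\le\mathbb E\Psi_{c_{t-1}}(Y_{t-1})+\mathbb E\langle x_t,\hat r_t\rangle+\frac{C\Omega}{c_t^2}+CNe^{-c_t^2/(36C_0)} .
$$

For $u\in\mathcal A$, we have $\Psi_{c_T}(Y_T)\ge\langle u,Y_T\rangle$ and $\mathbb E\langle u-x_t,\hat r_t\rangle=\mathbb E\langle u-A_t,r_t\rangle$. Also, $\Psi_{c_0}(0)=c_0H^\star$ and $\sum_{t=1}^Tc_t^{-2}\le2\ln(1+T/\tau)$. Summing over $t$ yields
$$
\operatorname{Reg}_T\le(\sqrt T+\sqrt\tau)H^\star+C\Omega\ln(1+T/\tau)+CNe^{-\tau/(36C_0)}. \tag{12}
$$

Part (i) follows from $H^\star\le2N$ and $\Omega\le N$.

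For part (ii), Jensen's inequality over all $N$ coordinates gives $H^\star\le NF(\alpha)$ and $\Omega\le N\omega(\alpha)$. Our choice of $\tau$ gives $e^{-\tau/(36C_0)}=e^{-\Lambda(\alpha)}\le\omega(\alpha)$. Substituting these bounds and the last inequality of (6) into (12) proves the claim. ∎

## B Proof of Theorem 2

Fix a policy, and let $\mathcal H_t$ be the history of its actions and observations through round $t$. Put $\eta=\Gamma/d_T$. Since $d_T^2\ge\varepsilon T/2$, the assumption on $T$ gives $\eta\le\varepsilon/10$.

### B.1 The Posterior

**Lemma 3.** *The adversary is well defined, and in round $t$ we have $|a|\le\eta$ and $|\mu|\le3\Gamma/d_t$. Given $\mathcal H_{t-1}$ and $A_t$, the coordinates of $\theta$ are independent with means $z_{t-1,i}\in(\ell,L)$. Under this conditioning, in the notation of (4),*
$$
\mathbb E\,r_{t,i}=a,\qquad \mathbb E\,\theta_ir_{t,i}=za+v,\qquad
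z_{t,i}=z+A_{t,i}\,\frac{r_{t,i}v}{1+r_{t,i}a}. \tag{13}
$$

*Proof.* We argue by induction on $t$. The slope of the chord subtracted from $F$ is a value of $F'$ on $[\ell,L]$. Thus (7) gives $|G'|\le2\Gamma$, and so $G(z)\le2\Gamma\min(z-\ell,L-z)$. Also, $G(z)/z\le\gamma(z)$ gives $|a|\le\Gamma/d_t\le\eta$. Hence $|\mu|\le3\Gamma/d_t<1$, and both rewards have positive probability under both values of $\theta_i$.

Given $\mathcal H_{t-1}$, the action $A_t$ is independent of $(\theta,r_t)$. The likelihood of the observed rewards is a product of positive factors, one for each active arm. The posterior therefore remains a product measure, with means in $(\ell,L)$.

The conditional probability of $\theta_i=L$ is $(z-\ell)/(L-\ell)$. Substitution in (4) gives $\mathbb E\mu(\theta_i)=a$ and $\mathbb E(\theta_i-z)\mu(\theta_i)=v$. By Bayes' rule, observing $r$ changes the posterior mean to
$$
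\frac{\mathbb E[\theta_i(1+r\mu(\theta_i))]}{1+ra}=z+\frac{rv}{1+ra}. \qquad ∎
$$

### B.2 The Price of an Observation

**Lemma 4.** *Suppose that arm $i$ is active in round $t$, and write $z'=z_{t,i}$. Conditionally on $\mathcal H_{t-1}$ and $A_t$,*
$$
d_t\big(G(z)-\mathbb EG(z')\big)\le-a .
$$

*Proof.* By (13),
$$
\mathbb Ez'=z,\qquad \mathbb E(z'-z)^2=\frac{v^2}{1-a^2},\qquad |z'-z|\le2v\le2\eta z(1-z).
$$
Let $\xi$ lie between $z$ and $z'$. Both $\xi/z$ and $(1-\xi)/(1-z)$ are at least $1-2\eta$. Since $F$ is concave and nonnegative,
$$
F(\xi)\ge F(z)\min\Big(\frac\xi z,\frac{1-\xi}{1-z}\Big)\ge(1-2\eta)F(z).
$$
Equation (2) now gives $|G''(\xi)|\le1/((1-2\eta)^2zF(z))$. By Taylor's theorem and $G\le F$,
$$
d_t\big(G(z)-\mathbb EG(z')\big)\le\frac{d_tv^2}{2(1-\eta^2)(1-2\eta)^2zF(z)}\le\frac{G(z)}{2d_tz(1-5\eta)} .
$$
The right side is at most $-a$, because $1/(1-5\eta)\le1+\varepsilon$. ∎

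### B.3 Total Regret

Lemmas 3 and 4 show that, for either value of $A_{t,i}$,
$$
\begin{aligned}
\mathbb E\big[(\theta_i-A_{t,i})r_{t,i}+d_tG(z_{t,i})\ \big|\ \mathcal H_{t-1},A_t\big]
&\ge za+v+d_tG(z)\\
&=\Big(d_t+\frac{1-\varepsilon}{2d_t}\Big)G(z)\ \ge\ d_{t-1}G(z).
\end{aligned}
$$
The last step uses $d_{t-1}^2=d_t^2+1-\varepsilon$. Since $\mathbb Ez_{T,i}=x_i$, concavity gives $\mathbb EG(z_{T,i})\le G(x_i)$. Summing over rounds and arms,
$$
\mathbb E\sum_t\langle\theta-A_t,r_t\rangle\ge(d_0-d_T)\sum_iG(x_i)\ge(1-2\sqrt\varepsilon)\sqrt T\sum_iG(x_i). \tag{14}
$$

Let $u(\theta)$ be a point of $P$ nearest to $\theta$ in $\ell_1$. Given $\theta$ and the past, each reward in round $t$ has mean at most $3\Gamma/d_t$ in absolute value. Since $\varepsilon T\ge1$, we have $\sum_{t=1}^T1/d_t\le2\sqrt{2T}$. Therefore
$$
\mathbb E\sum_t\langle\theta-u(\theta),r_t\rangle\le9\Gamma\sqrt T\ \mathbb E\operatorname{dist}(\theta,P). \tag{15}
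$$

For each fixed $\theta$, equations (4) and (13) define an admissible adversary. The pseudo-regret against it is at least
$$
\mathbb E\Big[\sum_t\langle u(\theta)-A_t,r_t\rangle\ \Big|\ \theta\Big].
$$
For some $\theta$, this quantity is at least its average over $\theta$. Subtracting (15) from (14) bounds that average and proves the theorem. ∎

## C Proof of Theorem 3

Theorem 1(ii) gives the upper bound for every $\mathcal A\subseteq\mathcal A_{N,m}$. It remains to prove the lower bound for $m$-sets. By passing to subsequences, we may assume that $\alpha=m/N$ converges in $[0,1]$.

Fix $\varepsilon$ and a large number $M$, and take $x=\alpha\mathbf 1$. We will choose $\ell$ and $L$ so that, along the sequence:

- **(I)** $\max_{[\ell,L]}\Lambda=O(\Lambda(\alpha))$;
- **(II)** $\mathbb EF(\theta_1)\le(\delta_M+o(1))F(\alpha)$, where $\delta_M\to0$ as $M\to\infty$;
- **(III)** $\mathbb E\operatorname{dist}(\theta,P)=o(N\alpha(1-\alpha))$.

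These conditions suffice. By (I) and (3), we may take $\Gamma=O(\gamma(\alpha))$, so the horizon condition of Theorem 2 eventually holds. By (III), the last term in Theorem 2 is $o(NF(\alpha))$. Hence
$$
\liminf\frac{R^\star(\mathcal A_{N,m},T)}{NF(\alpha)\sqrt T}\ge(1-2\sqrt\varepsilon)(1-\delta_M).
$$
We then let $\varepsilon\to0$ and $M\to\infty$.

For $m$-sets, $P=\{x\in[0,1]^N:\sum_ix_i=m\}$. We can reach $P$ from $\theta$ by only raising or only lowering coordinates. Thus
$$
\mathbb E\operatorname{dist}(\theta,P)=\mathbb E\Big|\sum_i\theta_i-m\Big|\le\sqrt{N(L-\alpha)(\alpha-\ell)}. \tag{16}
$$

*Case 1: $\alpha\to0$.* Take $\ell=\alpha/M$ and $L=M\alpha$. Eventually $\Lambda\le2M/\alpha$ on $[\ell,L]$, which gives (I). Since $\Pr(\theta_1=L)\le1/M$,
$$
\mathbb EF(\theta_1)\le2\sqrt{\alpha/M}+\frac{2\sqrt{M\alpha}}M=4\sqrt{\alpha/M}.
$$
Together with (5), this gives (II). The right side of (16) is at most $\alpha\sqrt{MN}$, which gives (III).

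*Case 2: $\alpha\to\alpha_0\in(0,1)$.* Take $\ell=1/M$ and $L=1-1/M$, with $M$ large enough that $\ell<\alpha_0<L$. Condition (I) holds by compactness. Condition (II) holds with $\delta_M=\max(F(\ell),F(L))/F(\alpha_0)$. The right side of (16) is at most $\sqrt N$, which gives (III).

*Case 3: $\alpha\to1$.* Put $q=1-\alpha$ and $\rho=1/\ln(1/q)$. Take $\ell=1-\rho$ and $L=1-q/M$. Eventually $q<\rho\le1/2$ and $\Lambda\le2\ln(eM/q)$ on $[\ell,L]$, which gives (I). Since $\Pr(\theta_1=\ell)\le q/\rho$, (5) yields
$$
\mathbb EF(\theta_1)\le F(1-q/M)+\frac q\rho F(1-\rho)=\Big(\frac1M+o(1)\Big)F(\alpha)+O\Big(q\sqrt{\ln\ln(1/q)}\Big).
$$
The last term is $o(F(\alpha))$, so (II) holds. Finally, $Nq=N-m\ge1$. The right side of (16) is therefore at most $\sqrt{Nq\rho}\le Nq\sqrt\rho=o(Nq)$, which gives (III). ∎

## D Proof of Theorem 4

The upper bounds in (a) and (b) follow from Theorem 1(i). For (b), note that $P\subseteq\{x\in[0,1]^N:Wx\le K\}$ and that the stated maximum is at least $NF(\beta/2)$. The upper bounds in (c) and (d) follow from Theorem 1(ii) and (5). We now prove the lower bounds.

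**(a)** Let every $x_i$ be the maximizer of $F$, and take $[\ell,L]=[\zeta,1-\zeta]$ for small $\zeta>0$. Then $\theta\in P$. Apply Theorem 2, let $T\to\infty$, and then let $\zeta,\varepsilon\to0$.

**(b)** Let $x^\star$ attain the stated maximum. For $\delta\in(0,1)$, put $x=(1-\delta)x^\star+\delta(\beta/2)\mathbf 1$. Then
$$
H(x)\ge(1-\delta)H(x^\star),\qquad (Wx)_j\le K_j-\delta\beta N/2,\qquad x_i\in[\delta\beta/2,\,1-\delta/2].
$$
Take $[\ell,L]=[\zeta,1-\zeta]$ with $0<\zeta<\delta\beta/4$. By (3), we may take $\Gamma=C/\sqrt\zeta$.

By Hoeffding's inequality, $(W\theta)_j\le(Wx)_j+\delta\beta N/4$ for all $j$, except with probability at most $Je^{-\delta^2\beta^2N/8}=o(1)$. When these inequalities hold, rounding each $\theta_i$ to the nearest integer gives an action in $\mathcal A$. Hence $\mathbb E\operatorname{dist}(\theta,P)\le\zeta N+o(N)$. Theorem 2 gives
$$
\frac{R^\star}{\sqrt T}\ge(1-2\sqrt\varepsilon)(1-\delta)H(x^\star)-N\Big(F(\zeta)+F(1-\zeta)+C\sqrt\zeta+o(1)\Big).
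$$
Divide by $H(x^\star)\ge NF(\beta/2)$. Let $N,T\to\infty$, then $\zeta\to0$, and finally $\delta,\varepsilon\to0$.

**(c) and (d).** In both families, all actions have the same size $m=N\alpha$, and $\alpha\mathbf 1\in P$ by symmetry. Since $\alpha$ is bounded away from $1$, only Cases 1 and 2 of Appendix C occur. We use the same $\ell$ and $L$, so (I) and (II) hold. It remains to show that $\mathbb E\operatorname{dist}(\theta,P)=o(N\alpha)$.

Along the sequence there is a constant $D\ge1$ such that, eventually,
$$
L\le D\alpha,\qquad \min(\ell,1-L)\ge\alpha/D .
$$
Thus $\operatorname{dist}(\theta,P)\le\|\theta-\alpha\mathbf 1\|_1\le DN\alpha$, and we may discard events of probability $o(1)$.

For (c), $\alpha=b/n$. By total unimodularity, $P$ consists of the matrices in $[0,1]^{n\times n}$ whose row and column sums all equal $b$ [18]. Let $e_i$, $f_j$ and $g$ be the mean of $\theta-\alpha\mathbf 1$ over row $i$, over column $j$ and over the whole matrix. The matrix
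$$
u_{ij}=\theta_{ij}-e_i-f_j+g
$$
has the required row and column sums. By Hoeffding's inequality, all of $|e_i|$, $|f_j|$ and $|g|$ are at most $\alpha n^{-1/4}$, except with probability at most $4ne^{-2\sqrt n/D^2}$. On this event, $|u_{ij}-\theta_{ij}|\le3\alpha n^{-1/4}\le\alpha/D$ for large $n$. Hence $u\in P$ and $\|u-\theta\|_1=o(N\alpha)$.

For (d), $m=n-1$ and $\alpha=2/n$. By Edmonds' theorem [18], the convex hull of the forests consists of the nonnegative edge weights that put total weight at most $k-1$ inside every set of $k\ge2$ vertices. The expected weight of $\theta$ inside such a set is $k(k-1)/n\le k-1$, and each edge has weight at most $2D/n$.

Put $\delta=n^{-1/4}$. By the multiplicative Chernoff bound, this weight exceeds $(1+\delta)(k-1)$ with probability at most $e^{-(k-1)\sqrt n/(6D)}$. There are at most $n^{2(k-1)}$ sets of size $k$. A union bound shows that $\theta/(1+\delta)$ is a convex combination of forests with probability $1-o(1)$.

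On this event, extending each forest to a spanning tree gives a point $u\in P$ with $u\ge\theta/(1+\delta)$. Consequently,
$$
\|u-\theta\|_1\le2\delta\|\theta\|_1+\big|m-\|\theta\|_1\big| .
$$
The right side has expectation at most $2\delta m+D\alpha\sqrt N=o(N\alpha)$. This completes the proof. ∎
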